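# No Isotropic Subgaussian Distribution Is Easy for SoS: Lower Bounds for Certifiable Resilience

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diakonikolas, Hopkins, Pensia and Tiegel showed that sum of squares (SoS) certifies the resilience of subgaussian samples as well as that of Gaussian samples, up to a constant. We show that their certificates cannot be substantially improved on *any single* isotropic $O(1)$-subgaussian distribution on $\mathbb R^d$.

First, we reverse their comparison. For $n\le e^d$ independent samples, the expected bound certified at any degree $D\ge4$ is within a constant factor of the Gaussian one.

Second, we treat resilience to an $\epsilon$-fraction of deletions in $k$-sparse directions, where $k=d$ is the dense case. Let $m$ be even, $\Delta=\min(d,k^2)$ and $L=mD\log(2nd)$. If $n\ge L^{Cm}\epsilon^{-2}$, the expected certified bound is at least a constant times
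$$L^{-C}\,\epsilon\,\min\{\epsilon^{-1/m},\ \Delta^{1/4}(\epsilon^2n)^{-1/(2m+4)}\}.$$
For $D\ge2m$ and $\Delta^{m/2}\le n\le\epsilon^{4/m}\Delta^{m/2+1}$, this matches the moment certificate $\epsilon^{1-1/m}$ up to $L^{O(1)}$. The bound is meaningful at polynomial degree when $\epsilon$ is polynomially small, and is uninformative for constant $\epsilon$. The proof replaces graph matrices by a martingale analysis of a Cholesky factor.

## 1 Introduction

**Motivation: What Can Be Certified About a Clean Sample?** A data set is *resilient* if deleting a small fraction of it barely moves its mean [SCV18]. Resilience makes robust mean estimation possible, and a low-degree SoS proof of resilience makes it efficient.

Subgaussian samples are resilient at scale $\widetilde O(\epsilon)$ once $n\gtrsim d/\epsilon$. Diakonikolas, Hopkins, Pensia and Tiegel [DHPT24a] proved that SoS certifies the weaker bound $O(\sqrt m\,\epsilon^{1-1/m})$ from $d^{O(m)}$ samples of any subgaussian distribution. Their key step is that no subgaussian distribution is harder to certify than the Gaussian.

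The known evidence that this tradeoff is necessary comes from particular hard instances built around the Gaussian. But the subgaussian class contains codes, lattices and mixtures, whose structure a proof might exploit.

> *Does some subgaussian distribution have samples that are much easier to certify than Gaussian samples?*

**Subgaussian Distributions and Certifiable Resilience.** A point mass is trivially easy, so we normalize the covariance.

**Definition 1.1.** A distribution $\mathcal D$ on $\mathbb R^d$ is *isotropic* if it has mean zero and covariance $I$. It is *$\sigma$-subgaussian* if $\mathbb E_{X\sim\mathcal D}e^{\langle u,X\rangle}\le e^{\sigma^2\|u\|_2^2/2}$ for all $u$. Together these force $\sigma\ge1$.

**Definition 1.2 (Certifiable resilience).** Let $1\le k\le d$ and $\epsilon\in(0,1)$, and let $D\ge4$ be even. Let $\mathcal A$ be the following system in $v,z\in\mathbb R^d$ and $w\in\mathbb R^n$:
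$$\|v\|_2^2=1,\quad z_\alpha^2=z_\alpha,\quad z_\alpha v_\alpha=v_\alpha,\quad \sum_\alpha z_\alpha=k,\quad w_i^2=w_i,\quad \sum_iw_i\le\epsilon n .$$
For $x_1,\dots,x_n\in\mathbb R^d$, set
$$\mathrm{Res}_D(x)=\sup_{\widetilde{\mathbb E}}\ \widetilde{\mathbb E}\Big[\frac1n\sum_iw_i\langle x_i,v\rangle\Big],$$
where $\widetilde{\mathbb E}$ ranges over degree-$D$ pseudoexpectations satisfying $\mathcal A$.

No degree-$D$ SoS proof from $\mathcal A$ certifies a bound below $\mathrm{Res}_D$. For $k=d$ the variables $z$ play no role, and this is [DHPT24a, Definition 4.2] centered at the population mean. Smaller $k$ corresponds to sparse mean estimation.

**Question 1.3.** *How large is $\mathrm{Res}_D$ on samples from a given isotropic subgaussian distribution?*

### 1.1 Main Result: *Every* Isotropic Subgaussian Distribution Is Hard

Throughout, $X=(X_1,\dots,X_n)$ consists of independent samples from an isotropic $\sigma$-subgaussian distribution, and $G$ consists of $n$ independent standard Gaussian vectors. In the dense case, the distribution matters only through constants.

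**Theorem 1.4 (Reverse comparison).** *If $k=d$ and $n\le e^d$, then for all $\epsilon$ and $D$,*
$$\sigma^{-3}\,\mathbb E\,\mathrm{Res}_D(G)\ \lesssim\ \mathbb E\,\mathrm{Res}_D(X)\ \lesssim\ \sigma\,\mathbb E\,\mathrm{Res}_D(G).$$

The second inequality is [DHPT24a, Remark 4.4]. Our main theorem bounds the value itself, in both the dense and the sparse case.

**Theorem 1.5 (Lower bound).** *There is a universal constant $C$ with the following property. Let $m\ge2$ be even, $\Delta=\min(d,k^2)$ and $L=mD\log(2nd)$. If $n\ge L^{Cm}\epsilon^{-2}$, then*
$$\mathbb E\,\mathrm{Res}_D(X)\ \ge\ \frac{\epsilon}{\sigma^3L^{C}}\,\min\Big\{\epsilon^{-1/m},\ \frac{\Delta^{1/4}}{(\epsilon^2n)^{1/(2m+4)}}\Big\}.$$
*Moreover, $\mathrm{Var}\,\mathrm{Res}_D(X)\lesssim\sigma^2\epsilon k\log(2nd)/n$.*

**Discussion.** Take $\sigma=O(1)$, $k=d$, $\epsilon=d^{-0.1}$ and $d^2\le n\le d^{2.9}$. The true resilience is $\widetilde O(\epsilon)$, and constant-degree SoS certifies $\widetilde O(\epsilon^{3/4})$. For small $c>0$, Theorem 1.5 and Chebyshev's inequality show that degree $d^{c}$ cannot certify less than $\epsilon^{3/4}d^{-O(c)}$, with high probability. This holds whichever isotropic subgaussian distribution produced the data.

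The theorem has two limitations. Because of the factor $L^C$, it is informative only when $\epsilon\le L^{-Cm}$. It also concerns certification rather than arbitrary estimators: the mean of $\mathcal N(\mu,I)$ can be robustly estimated without certifying resilience [DKKLMS16].

### 1.2 Implications of Theorem 1.5

Certifiable resilience has long plateaus, on which more samples and higher degree give almost nothing.

**Corollary 1.6.** *Under the assumptions of Theorem 1.5, let $D\ge2m$ and $\Delta^{m/2}\le n\le\epsilon^{4/m}\Delta^{m/2+1}$. Then*
$$\sigma^{-3}L^{-C}\,\epsilon^{1-1/m}\ \le\ \mathbb E\,\mathrm{Res}_D(X)\ \lesssim\ \sigma L^2\,\epsilon^{1-1/m}.$$

[DHPT24a, Section 6] asks for a natural subclass of subgaussian distributions that admits error $\widetilde O(\epsilon)$ in polynomial time. For polynomially small $\epsilon$, our bound shows that low-degree resilience certificates cannot supply an isotropic subclass, even one with a single member in each dimension.

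For $k=d$, the SoS relaxation of the normalized *sparse singular value* is
$$\mathrm{SSV}_D(x)=\sup_{\widetilde{\mathbb E}}\Big(\widetilde{\mathbb E}\Big[\frac1n\sum_iw_i\langle x_i,v\rangle^2\Big]\Big)^{1/2}.$$
[DHPT24b] certifies roughly $\epsilon^{1/4}+(\epsilon^2d^2/n)^{1/8}$, up to an arbitrarily small power of $d$, and raises the question of its optimality. The second term dominates for $n\le d^2$, and we match it.

**Corollary 1.7.** *Let $L=2D\log(2nd)$ and $n\ge L^{2C}\epsilon^{-2}$. Then*
$$\mathbb E\,\mathrm{SSV}_D(X)\ge\sigma^{-3}L^{-C}\min\{1,(\epsilon^2d^2/n)^{1/8}\}.$$

| Quantity | Certified bound | Range in which it is optimal for SoS |
|---|---|---|
| Resilience, $k=d$ | $\epsilon^{1-1/m}$ | $d^{m/2}\le n\le\epsilon^{4/m}d^{m/2+1}$ |
| Resilience, $k\le\sqrt d$ | $\epsilon^{1-1/m}$ | $k^m\le n\le\epsilon^{4/m}k^{m+2}$ |
| Sparse singular value | $(\epsilon^2d^2/n)^{1/8}$ | $\max(d,\epsilon^2d^2)\le n\le d^2$ |

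*Table 1. Each row holds for every isotropic $O(1)$-subgaussian distribution, for $n\ge L^{Cm}\epsilon^{-2}$, up to the losses stated above.*

### 1.3 Overview of Techniques

**Reducing to Random Signs.** An isotropic subgaussian vector can be coupled with a uniform sign vector so that their expected inner product is $\Omega(d)$. We solve the SoS program on the sign vectors and evaluate that solution on the coupled samples. Symmetry forces the solution's average dependence on each sample to be linear, so a constant fraction of its value survives.

**A Random Product.** For sign vectors we use pseudo-calibration [BHKKMP16]. Its moment matrix is a truncated product of independent commuting matrices $I+Y_i$, one for each sample. If a partial product equals $U^\top U$, the next one equals $U^\top(I+UY_iU^{-1})U$. We therefore update $U$ by a Cholesky factor of the middle matrix.

**A Weighted Norm.** The factor $U$ is far from the identity in operator norm. We measure it in a norm that discounts maps from high-degree to low-degree polynomials. In this norm the $Y_i$ have small row variance but large column variance. The main observation is that the row variance of a symmetric matrix controls *both* variances of its Cholesky increment. The matrix Freedman inequality then keeps $U$ close to $I$.

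**Large Jumps.** An outlier has a huge likelihood ratio, so a single $Y_i$ is not small. But that ratio is itself a product over coordinates. A second application of the same argument factors it and shows that its Cholesky increment is small.

### 1.4 Related and Prior Work

**Certificates.** Moment certificates entered robust statistics through [HL18, KSS18], and sparse estimation through [DKKPP22]. Storozhenko [Sto26] obtained them for log-concave distributions. These works give upper bounds for $\mathrm{Res}_D$.

**Lower Bounds.** Hiding outliers by matching low-order moments is due to [DKS17]. Statistical query bounds for the tradeoffs above appear in [DKKPP22], and low-degree bounds in [MW21, DHPT24b].

The closest SoS result is the lower bound for non-Gaussian component analysis of Diakonikolas, Karmalkar, Pang and Potechin [DKPP24], which builds on [GJJPR20]. It applies to Gaussian data, dense directions and degree $o(\sqrt{\log d/\log\log d})$, and it loses a small power of $d$ in the sample size. Its moment assumptions exclude outliers at polynomial distance. Unlike Theorem 1.5, it covers constant $\epsilon$ and general hidden distributions. Polynomial-degree bounds for sparse and tensor PCA were proved with graph matrices in [PR20].

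**Techniques.** Approximate triangular factorization of the moment matrix goes back to [BHKKMP16]. Updating a Cholesky factor when a measure is reweighted is the classical Christoffel transformation. Kyng and Sachdeva [KS16] analyzed a randomly ordered Cholesky factorization of Laplacians with matrix martingales.

Reverse Gaussian comparisons with a logarithmic loss belong to the theory of $K$-convexity [Pis89]. The Gaussian coupling inside Lemma 3.2 also follows from the convex-order comparison theorem [vH25, ST26]. We give a direct proof.

## 2 Preliminaries

**Notation.** The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. A *Rademacher* vector is uniform on $\{\pm1\}^d$.

A degree-$D$ pseudoexpectation satisfying $\mathcal A$ is a linear functional on polynomials of degree at most $D$, with $\widetilde{\mathbb E}1=1$. It vanishes on multiples of the equality constraints, and it is nonnegative on $f^2$ and $f^2(\epsilon n-\sum_iw_i)$. Pseudoexpectations obey the Cauchy–Schwarz and Hölder inequalities [DHPT24a, Section 2.3].

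**Fact 2.1 (Subgaussian comparison [Tal21]).** If $Y$ is centered and $\sigma$-subgaussian in $\mathbb R^N$, $G$ is standard Gaussian and $\mathcal C\subset\mathbb R^N$ is bounded, then $\mathbb E\sup_{y\in\mathcal C}\langle y,Y\rangle\lesssim\sigma\,\mathbb E\sup_{y\in\mathcal C}\langle y,G\rangle$.

**Fact 2.2 (Transport inequality [Tal96]).** Any random vector $Y$ can be coupled with a standard Gaussian $G$ so that $\mathbb E\|Y-G\|_2^2\le2\,\mathrm{KL}(Y\|G)$.

**Fact 2.3 (Matrix Freedman [Tro11]).** Consider a martingale of $d_1\times d_2$ matrices starting at $0$, with differences $A_j$ satisfying $\|A_j\|_{\rm op}\le b$. Suppose that $\sum_j\mathbb E_{j-1}A_jA_j^\top$ and $\sum_j\mathbb E_{j-1}A_j^\top A_j$ always have norm at most $a$. Then the martingale ever reaches norm $u$ with probability at most $(d_1+d_2)\exp(-u^2/(2a+2bu/3))$.

**Fact 2.4 (Hypercontractivity [O'D14]).** A polynomial $f$ of degree $j$ in independent uniform signs satisfies $\|f\|_{L_6}\le5^{j/2}\|f\|_{L_2}$.

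## 3 Reverse Comparison Theorem: Inheriting SoS Lower Bounds

For a compact set $\mathcal C\subset(\mathbb R^d)^n$, let $\Phi(x)=\max_{y\in\mathcal C}\sum_i\langle y_i,x_i\rangle$. Orthogonal matrices act on all $n$ components simultaneously. Let $\chi$ consist of $n$ independent Rademacher vectors.

**Theorem 3.1.** *(a) If $\mathcal C$ is invariant under signed permutations of coordinates, then*
$$\frac{\mathbb E\Phi(\chi)}{24\sigma^3}\le\mathbb E\Phi(X)\lesssim\sigma\,\mathbb E\Phi(G)\lesssim\sigma\sqrt{\log(2nd)}\;\mathbb E\Phi(\chi).$$
*(b) If $\mathcal C$ is invariant under $O(d)$ and $n\le e^d$, then also $\mathbb E\Phi(G)\lesssim\mathbb E\Phi(\chi)$.*

Taking $\mathcal C$ to be the closure of the set of tuples $(\frac1n\widetilde{\mathbb E}[w_iv])_i$ gives $\Phi=\mathrm{Res}_D$. This set is always invariant under signed permutations, and under $O(d)$ when $k=d$. So Theorem 3.1 implies Theorem 1.4.

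**Lemma 3.2.** *There is a coupling with $\mathbb E\langle X_1,\chi_1\rangle\ge d/(24\sigma^3)$.*

*Proof.* Let $Y$ be $X_1$ plus independent standard Gaussian noise, and let $\mathcal I$ be the mutual information of $X_1$ and $Y$. Then $\mathcal I+\mathrm{KL}(Y\|G_1)=\frac12\mathbb E\|X_1\|_2^2=d/2$.

Apply the variational formula for relative entropy to the law of $X_1$ given $Y$, with test function $x\mapsto\langle x,Y\rangle/(2\sigma^2)$. Subgaussianity gives
$$\mathcal I\ge\frac{\mathbb E\langle X_1,Y\rangle}{2\sigma^2}-\frac{\mathbb E\|Y\|_2^2}{8\sigma^2}=\frac d{4\sigma^2}.$$
By Fact 2.2, we can couple $(X_1,Y)$ with $G_1$ so that $\mathbb E\|Y-G_1\|_2^2\le d(1-\frac1{2\sigma^2})$. Cauchy–Schwarz then yields
$$\mathbb E\langle X_1,G_1\rangle\ge d-d\sqrt{1-1/(2\sigma^2)}\ge d/(4\sigma^2).$$

Let $G'$ be $G_1$ with each coordinate clipped to $[-A,A]$, where $A=2\sqrt{\log(8\sigma^2)}\le3\sigma$. Then $\mathbb E\|G_1-G'\|_2^2\le de^{-A^2/2}$, so $\mathbb E\langle X_1,G'\rangle\ge d/(8\sigma^2)$. Round the coordinates of $G'/A$ independently and without bias to $\pm1$. The result is a Rademacher vector with the required correlation. ∎

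**Lemma 3.3.** *Let $\Gamma$ be the signed permutation group or $O(d)$, and let $\mathcal C$ be $\Gamma$-invariant. Let $(X_i',\Theta_i)$ be i.i.d. integrable pairs, with $\Theta_i$ uniform on the $\Gamma$-orbit of $(1,\dots,1)$. Then $\mathbb E\Phi(X')\ge d^{-1}\,\mathbb E\langle X_1',\Theta_1\rangle\,\mathbb E\Phi(\Theta)$.*

*Proof.* Let $y^*(\cdot)$ be a measurable maximizer for $\Phi$, and let $O$ be an independent Haar element of $\Gamma$. Then $y=O^\top y^*(O\Theta)$ lies in $\mathcal C$ and is a maximizer for $\Theta$.

The map $\vartheta\mapsto\mathbb E[y_i\mid\Theta_i=\vartheta]$ is $\Gamma$-equivariant. The only vectors fixed by the stabilizer of $\vartheta$ are multiples of $\vartheta$, and $\Gamma$ is transitive on the orbit. Hence $\mathbb E[y_i\mid\Theta_i]=c_i\Theta_i$ for constants $c_i$, and $\mathbb E\Phi(\Theta)=d\sum_ic_i$.

Given $\Theta_i$, the vectors $y_i$ and $X_i'$ are independent. Therefore $\mathbb E\Phi(X')\ge\sum_i\mathbb E\langle y_i,X_i'\rangle=\mathbb E\langle X'_1,\Theta_1\rangle\sum_ic_i$. ∎

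*Proof of Theorem 3.1.* The first inequality in (a) follows from the two lemmas, and the second is Fact 2.1.

For the rest we use the contraction principle: a convex function that is even in each variable is nondecreasing in the absolute value of each variable. Conditioning on the absolute values of the entries of $G$ gives $\mathbb E\Phi(G)\le\mathbb E\max_{i,\alpha}|G_{i\alpha}|\cdot\mathbb E\Phi(\chi)$. This completes (a).

For (b), put $\Theta_i=\sqrt d\,G_i/\|G_i\|_2$. Conditioning on the lengths gives
$$\mathbb E\Phi(G)\le d^{-1/2}\,\mathbb E\max_i\|G_i\|_2\cdot\mathbb E\Phi(\Theta)\lesssim\mathbb E\Phi(\Theta).$$
Now apply Lemma 3.3 with $X_i'=\mathrm{sign}(\Theta_i)$, using $\mathbb E\|\Theta_1\|_1\ge\sqrt{2/\pi}\,d$. ∎

## 4 Factoring a Random Product

### 4.1 Graded Power Series

Fix an integer $J$ exceeding a large absolute constant, and put $K=(J+1)^6$. Let $H=\bigoplus_pH_p$ be a finite-dimensional real Hilbert space, graded by pairs $p=(p_1,p_2)$ of nonnegative integers. Write $|p|=p_1+p_2$, and assume $\dim H_p\le e^{J^2}$ for $|p|\le J$.

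Fix weights $\varpi_p>0$, and let $\varpi$ act on $H_p$ as multiplication by $\varpi_p$. For an operator $A$, put $\widetilde A=\varpi^{-1}A\varpi$. The block $A_{pq}:H_q\to H_p$ is thus rescaled by $\varpi_q/\varpi_p$.

Let $\mathfrak A$ be the algebra of formal series $A=\sum_{r\ge j\ge0}s^rt^jA^{rj}$ with operator coefficients such that $A^{rj}_{pq}=0$ whenever $\big||p|-|q|\big|>r$. Let $\mathfrak A_+$ consist of the series with $A^{00}=0$.

A *slot* is a tuple $\kappa=(r,j,p,q)$, and $A_\kappa=A^{rj}_{pq}$. The slot is *visible* if $r+|p|+|q|\le J$. There are at most $K$ visible slots. Define
$$\|A\|=\sum_{\kappa\text{ visible}}\|\widetilde A_\kappa\|_{\rm op},\qquad\|A\|_0=\sum_{\kappa\text{ visible}}\|A_\kappa\|_{\rm op}.$$

A visible slot of $AB$ involves only visible slots of $A$ and $B$. Indeed, a factor of order $r'$ in $s$ changes $|p|$ by at most $r'$. Hence both seminorms are submultiplicative. In particular, if $U-I\in\mathfrak A_+$ and $\|U-I\|\le\frac12$, then $\|U^{-1}-I\|\le1$ and $\|UAU^{-1}\|\le3\|A\|$.

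Call $A$ *lowering* if it is supported on slots with $\varpi_p\ge\varpi_q$, and *raising* if $A^\top$ is lowering. Then
$$\|A\|\le\|A\|_0\ \text{ for lowering }A,\qquad\|A\|_0\le\|A\|\ \text{ for raising or symmetric }A.\tag{1}$$
The symmetric case uses $x+1/x\ge2$.

For a random series $A$ taking finitely many values, define
$$\mathsf r(A)=\sum_{\kappa\text{ visible}}\|\mathbb E\widetilde A_\kappa\widetilde A_\kappa^\top\|_{\rm op}^{1/2},\qquad\mathsf c(A)=\sum_{\kappa\text{ visible}}\|\mathbb E\widetilde A_\kappa^\top\widetilde A_\kappa\|_{\rm op}^{1/2}.$$
These are seminorms. The following properties are checked slot by slot, the third by Cauchy–Schwarz.

- **(R1)** Multiplying $A$ on either side by a deterministic $B$ multiplies $\mathsf r(A)$ and $\mathsf c(A)$ by at most $\|B\|$.
- **(R2)** If $B$ is random and $\|B\|\le b$ always, then $\mathsf r(AB)\le Kb\,\mathsf r(A)$.
- **(R3)** $\|\mathbb E[AB]\|\le\mathsf r(A)\mathsf c(B)$, and $\|\mathbb E[A1_{\mathcal E}]\|\le\mathsf r(A)\sqrt{\Pr(\mathcal E)}$ for any event $\mathcal E$.
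- **(R4)** If $A$ is lowering, then $\mathsf c(A)\le\mathsf r(A^\top)$.

### 4.2 Cholesky Factors

Let $\mathcal T$ keep the slots with $\varpi_p>\varpi_q$, halve those with $\varpi_p=\varpi_q$, and delete the rest. Put $\mathcal T'=\mathrm{id}-\mathcal T$, so that $(\mathcal TA)^\top=\mathcal T'(A^\top)$. Neither map increases any of our four seminorms.

**Lemma 4.1.** *For $A\in\mathfrak A_+$ there is a unique $B\in\mathfrak A_+$ with $I+A=(I+\mathcal T'B)(I+\mathcal TB)$. If $\|A\|\le\frac14$, then $\|B\|\le2\|A\|$, and likewise for $\|\cdot\|_0$.*

*Proof.* The equation reads $B=A-(\mathcal T'B)(\mathcal TB)$, which determines $B$ order by order in $s$. Iterating it from $B=0$ preserves the bound $2\|A\|$, and each coefficient eventually stabilizes. ∎

If $A$ is symmetric, then so is $B$, by uniqueness. We then write $Z(A)=\mathcal TB$. This series $Z$ satisfies
$$I+A=(I+Z)^\top(I+Z),\qquad Z=\mathcal T(A-Z^\top Z),\qquad Z^\top=\mathcal T'(A-Z^\top Z).\tag{2}$$
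It is the only lowering solution in $\mathfrak A_+$ of the first equation whose equal-weight part is symmetric. To see this, apply uniqueness to $B=Z+Z^\top$.

The next lemma bounds $Z(A)$ even when $A$ is large.

**Lemma 4.2.** *Suppose $I+A=F^\top(I+\Omega)F$, where $F-I,\Omega\in\mathfrak A_+$ and $\Omega$ is symmetric. If $\|F-I\|\le\eta$ and $\|\Omega\|_0\le\eta$, with $\eta$ below a small absolute constant, then $\|Z(A)\|\lesssim\eta$.*

*Proof.* By Lemma 4.1, $F=F_\uparrow F_\downarrow$ with $F_\uparrow$ raising, $F_\downarrow$ lowering, and both within $2\eta$ of $I$ in $\|\cdot\|$. By (1), $F_\uparrow^\top(I+\Omega)F_\uparrow=I+A'$ with $\|A'\|_0\lesssim\eta$. Hence $\|Z(A')\|\le\|Z(A')\|_0\lesssim\eta$.

The series $U=(I+Z(A'))F_\downarrow$ is lowering, with $U^\top U=I+A$ and $\|U-I\|\lesssim\eta$. Let $U_=$ be its equal-weight part, and define $O=(U_=^\top U_=)^{1/2}U_=^{-1}$ by power series. Then $O^\top O=I$ and $\|O-I\|\lesssim\eta$. The series $OU$ is lowering with symmetric equal-weight part, so $OU=I+Z(A)$. ∎

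### 4.3 The Product Theorem

Let $Y_1,\dots,Y_N\in\mathfrak A_+$ be independent symmetric random series, each taking finitely many values. Assume that $Y_i$ and $Y_j$ always commute for $i\ne j$.

A *partial factor* for $\mathcal S\subseteq[N]$ is a series obtained from $U=I$ by processing realizations of the $Y_i$, $i\in\mathcal S$, in some order by the rule
$$U\ \leftarrow\ \big(I+Z(UY_iU^{-1})\big)\,U .$$
By induction, $U$ is lowering and $U^\top U=\prod_{i\in\mathcal S}(I+Y_i)$. The rule is well defined because $UY_iU^{-1}$ is symmetric whenever $Y_i$ commutes with $U^\top U$.

We also record a *closure property*. Suppose a subalgebra of $\mathfrak A_+$ contains the processed $Y_i$ and is closed under transposition, $\mathcal T$ and coefficientwise limits. Then it contains $U-I$.

**Theorem 4.3.** *Let $\delta=K^{-3}$, $N\le e^J$ and $\pi\le1/N$. Let $\iota$ be an independent uniform index in $[N]$. Assume:*

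1. *$\mathsf r(Y_\iota)\le\delta/\sqrt N$.*
2. *$\|\sum_{i\in\mathcal S}\mathbb EY_i\|\le\delta$ for every $\mathcal S\subseteq[N]$.*
3. *For every $i$, and every fixed partial factor $U$ for a set not containing $i$ with $\|U-I\|\le\frac12$, we have $\Pr(\|Z(UY_iU^{-1})\|>\delta)\le\pi$.*

*Then, with probability at least $1-N\pi-e^{-K}$, some order of the realized $Y_1,\dots,Y_N$ yields a factor $U$ with $\|U-I\|\le\frac12$.*

*Proof.* Process the indices in uniformly random order. Stop once $\|U-I\|>\frac12$. Also stop, without updating, if the next $Z(\cdot)$ has norm above $\delta$. The second kind of stop has probability at most $N\pi$.

Condition on a history that has not stopped and has $N'$ indices left. Let $i$ be the next index and $\widehat Y=UY_iU^{-1}$. Assumptions 1 and 2, with (R1), give
$$\mathsf r(\widehat Y)\le3\delta/\sqrt{N'},\qquad\|\mathbb E\widehat Y\|\le3\delta/N'.$$
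Let $\mathcal E$ be the event $\|Z(\widehat Y)\|\le\delta$, and let $Z=Z(\widehat Y)1_{\mathcal E}$. Then (2) holds with $A=\widehat Y1_{\mathcal E}$. By (R2),
$$\max\{\mathsf r(Z),\mathsf r(Z^\top)\}\le\mathsf r(\widehat Y)+K\delta\,\mathsf r(Z^\top).$$
Since $K\delta\le\frac12$, this and (R4) bound each of $\mathsf r(Z)$, $\mathsf r(Z^\top)$ and $\mathsf c(Z)$ by $6\delta/\sqrt{N'}$. By (2) and (R3),
$$\|\mathbb EZ\|\le\|\mathbb E\widehat Y\|+\mathsf r(\widehat Y)\sqrt\pi+\mathsf r(Z^\top)\mathsf c(Z)\le7\delta/N'.$$

The increment of $U$ is $ZU$, and $\sum_{N'\le N}1/N'\le2J$. So the conditional means of the increments have total norm $O(\delta J)$. In each visible slot, the centered weighted increments have norm $O(\delta)$, and both predictable variations are $O(\delta^2J)$.

By Fact 2.3 and a union bound, all these martingales stay below $O(\delta K)$, except with probability $2Ke^{J^2}e^{-3K}\le e^{-K}$. On that event $\|U-I\|\lesssim\delta K^2=1/K$ throughout, so the first kind of stop never occurs. ∎

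## 5 A Pseudoexpectation for Rademacher Samples

**Theorem 5.1.** *The expectation bound of Theorem 1.5 holds for Rademacher samples $x_1,\dots,x_n$, with $\sigma=1$.*

### 5.1 The Construction

**Parameters.** Let $C_0$ be a large absolute constant. Implied constants below do not depend on it. Set
$$h=m/2,\quad R=\lceil C_0L\rceil,\quad J=5R,\quad K=(J+1)^6,\quad\theta=K^{-10},\quad g=\lfloor\Delta/k\rfloor,$$
$$\beta=\sqrt{\theta\epsilon},\qquad\omega=n^{-1/4},\qquad\tau=(\theta\omega/\beta)^{1/(h+1)},$$
$$\nu=\min\{(\theta/\beta)^{1/h},\ \tau(kg)^{1/4}\},\qquad\gamma=\tau/\nu,\qquad\mu=\theta\nu.$$
Informally, we plant a $\beta^2$ fraction of outliers at distance $\mu$. We will prove
$$\mathbb E\,\mathrm{Res}_D(x)\ge\beta^2\mu/64.\tag{3}$$
This suffices, because $\beta^2\mu=\theta^2\epsilon\nu$, $\theta\ge L^{-O(1)}$ for fixed $C_0$, and $\nu$ is at least $\theta/2$ times the minimum in Theorem 1.5.

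Taking $v$ to be a signed coordinate vector shows that $\mathrm{Res}_D(x)\ge\epsilon/4$. So we may assume $\mu\ge1$. For $C$ large, the hypothesis on $n$ gives $\tau\le\theta$ and $\epsilon n\ge2D$. Since $1\le g\le k$, we obtain
$$\beta\tau^{h+1}=\theta\omega,\quad\beta\nu^h\le\theta,\quad\tau\le\theta,\quad k^{-1/2}\le(kg)^{-1/4}\le\gamma\le\theta,\quad\omega\le\min(\beta,\gamma^h).\tag{4}$$

**The Formal Functional.** Split the first $kg$ coordinates into $k$ groups of size $g$. Let $V$ be the set of vectors with exactly one nonzero entry, equal to $\pm k^{-1/2}$, in each group and none elsewhere. Give $V$ the uniform measure and set $z_\alpha=kv_\alpha^2$. All constraints on $(v,z)$ hold on $V$.

Fix a sample $x_i$. We suppress the index $i$ when possible. For each group $l$, put $\xi_l=\sqrt k\sum_{\alpha\in l}x_{i\alpha}v_\alpha$. For any fixed $v\in V$, the $\xi_l$ are independent uniform signs. Define
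$$\ell_\pm=\prod_{\alpha\le kg}(1\pm s\mu x_{i\alpha}v_\alpha)=\prod_{l\le k}\Big(1\pm\frac{s\mu}{\sqrt k}\xi_l\Big)=\sum_j(\pm1)^j\phi_j,$$
where $\phi_j$ is the term of $\ell_+$ of order $s^j$. Its coefficient is a symmetric homogeneous polynomial of degree $j$ in $\xi$. It has $L_2$ norm at most $\mu^j$ and supremum at most $(\mu\sqrt k)^j\le d^j$.

Write $\ell_\pm=P_\pm+Q_\pm$, where $P_\pm$ collects the orders $j\le h$. Put
$$\ell_0=1-2s^2\beta^2\sum_{j\le m,\ j\text{ even}}\phi_j,\qquad\rho=2s^2\beta^2\sum_{j\ge m+2,\ j\text{ even}}\phi_j.$$
Then $\ell_0+s^2\beta^2(\ell_++\ell_-)=1+\rho$. Thus the inlier density $\ell_0$ cancels the low-order moments of the outliers.

Define a linear functional on functions on $V\times\{0,1\}^n$ by
$$\lambda_s\Big(f(v)\prod_{i\in A}w_i\Big)=\mathbb E_{v\in V}\Big[f(v)\prod_{i\in A}s^2\beta^2\ell_{+,i}\prod_{i\notin A}(1+\rho_i)\Big].$$
Let $\lambda$ be obtained by discarding the powers of $s$ above $R$ and then setting $s=\frac12$.

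**The Moment Matrix.** Let $H=L_2(V)\otimes(\mathbb R^3)^{\otimes n}$, where $\mathbb R^3$ has basis $e_0,e_+,e_-$. The space $L_2(V)$ is a tensor product over the groups. Call a group *excited* on its mean-zero functions, and call a sample excited on $\mathrm{span}(e_+,e_-)$.

Let $H_p$ be the subspace with exactly $p_1$ excited groups and $p_2$ excited samples. Put $\varpi_p=\gamma^{p_1}\omega^{p_2}$. Since $\dim H_p\le(2nd)^{|p|}$, Section 4 applies.

Functions of $v$ act by multiplication. Let $E_{ab}=E^{(i)}_{ab}$ be the matrix units of the $i$-th copy of $\mathbb R^3$. On that copy, define
$$M_i=\begin{pmatrix}1+\rho&s\beta\ell_+&s\beta\ell_-\\ s\beta\ell_+&\ell_+&0\\ s\beta\ell_-&0&\ell_-\end{pmatrix},\qquad S_i=I-s\beta(P_+E_{0+}+P_-E_{0-}),$$
and set $Y_i=S_i^\top M_iS_i-I$. The $Y_i$ lie in $\mathfrak A_+$ and are symmetric, independent and commuting. For $a,b\in\{+,-\}$, their entries are
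$$\begin{aligned}Y_{00}&=\rho,\qquad Y_{0a}=Y_{a0}=s\beta(Q_a-P_a\rho),\\ Y_{ab}&=1_{a=b}(\ell_a-1)-s^2\beta^2(P_aP_b+P_aQ_b+Q_aP_b-P_aP_b\rho).\end{aligned}\tag{5}$$

### 5.2 Means and Variances

Let $\Pi_l$ be the projection onto the subspace where group $l$ is excited.

**Lemma 5.2.** *Every block of $\widetilde v_\alpha$ has norm at most $\gamma$. Moreover,*
$$\mathbb E\,\widetilde\xi_l\widetilde\xi_l^\top=k\sum_{\alpha\in l}\widetilde v_\alpha\widetilde v_\alpha^\top\preceq\gamma^2(I+2k\Pi_l).$$

*Proof.* Work in the tensor factor of group $l$. The functions $v_\alpha$ are orthogonal and have mean zero, $L_2$ norm $(kg)^{-1/2}\le\gamma^2$ and supremum $k^{-1/2}\le\gamma$. This gives the first claim.

In this factor, $\varpi^2\preceq(I-\Pi_l)+\gamma^2I$ and $k\sum_{\alpha\in l}v_\alpha^2=1$. Hence $k\sum_\alpha v_\alpha\varpi^2v_\alpha\preceq g^{-1}\Pi_l+\gamma^2I$. Multiply on both sides by $\varpi^{-1}$. Both $1$ and $1/(g\gamma^2)$ are at most $k\gamma^2$ by (4), and the second claim follows. ∎

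**Lemma 5.3.** *The $Y_i$ satisfy assumptions 1 and 2 of Theorem 4.3.*

*Proof.* For $f=\sum_rs^rf_r(\xi)$, define the seminorm
$$[f]=\sum_r\max_{|p|\le J}\big\|(\mathbb E\widetilde f_r\widetilde f_r^\top)_{pp}\big\|_{\rm op}^{1/2}.$$
First let $f=\sum_Tc_T\prod_{l\in T}\xi_l$, where $c_T$ depends only on $|T|$. The operators $\widetilde\xi_l$ are independent, have mean zero and act on different tensor factors. So Lemma 5.2 gives
$$\mathbb E\widetilde f\widetilde f^\top\preceq\sum_Tc_T^2\,\gamma^{2|T|}\prod_{l\in T}(I+2k\Pi_l).$$
If at most $J$ groups are excited, the average of the last product over $|T|=j$ is at most $\sum_u\binom ju(2k)^u(J/k)^u\le(3J)^j$. Thus $[f]\le(\gamma\sqrt{3J})^{j_0}\|f\|_{L_2}$ whenever all monomials of $f$ have degree at least $j_0$.

For $j\ge j_1+j_2$, every monomial of $\phi_j\phi_{j_1}\phi_{j_2}$ has degree at least $j-j_1-j_2$. By Hölder's inequality and Fact 2.4, this product has $L_2$ norm at most $(3\mu)^{j+j_1+j_2}$. Since $3\mu\le\nu$ and $3\mu\gamma\sqrt{3J}\le\tau$,
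$$[\phi_j\phi_{j_1}\phi_{j_2}]\le\nu^{2(j_1+j_2)}\,\tau^{j-j_1-j_2}.$$
Summing geometric series gives
$$[\ell_a-1]\lesssim\tau,\quad[Q_a]\lesssim\tau^{h+1},\quad[\rho]\lesssim\beta^2\tau^{2h+2},\quad[P_a\rho]\lesssim\beta^2\nu^{2h}\tau^{h+2},$$
$$[P_aP_b]+[P_aQ_b]\lesssim\nu^{2h},\qquad[P_aP_b\rho]\lesssim\beta^2\nu^{4h}.$$
By (4) and (5), it follows that
$$[Y_{00}]\lesssim\theta^2\omega^2,\qquad[Y_{0a}]\lesssim\theta\omega,\qquad[Y_{ab}]\lesssim\theta.$$

Now sum the row variances over $i$ in one visible slot, treating each entry of (5) separately. The weights multiply $E_{0a}$ by $\omega$ and $E_{a0}$ by $1/\omega$. On $H_p$ we have $\sum_iE^{(i)}_{00}\preceq n$ and $\sum_iE^{(i)}_{aa}\preceq J$. Since $n\omega^4=1$, the entries $00$, $0a$, $a0$ and $ab$ contribute $O(\theta^4)$, $O(\theta^2)$, $O(J\theta^2)$ and $O(J\theta^2)$ respectively. Hence $\sqrt n\,\mathsf r(Y_\iota)\lesssim K\sqrt J\,\theta$, which gives assumption 1.

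The entries $Y_{00}$ and $Y_{0a}$ contain no constant monomial in $\xi$, so they have mean zero. Each $\mathbb EY_{ab}$ is a scalar polynomial in $s$ whose absolute coefficients sum to at most $[Y_{ab}]$. Any partial sum of the $E^{(i)}_{ab}$ has norm at most $J$ on $H_p$ for $|p|\le J$. So the sums in assumption 2 are $O(KJ\theta)$. ∎

### 5.3 The Jump Caused by One Sample

**Lemma 5.4.** *Let $U$ be a partial factor for a set not containing $i$, with $\|U-I\|\le\frac12$. Write $\widehat A=UAU^{-1}$. With probability at least $1-e^{-K}$ over $x_i$, both $\|\widehat S_i-I\|$ and $\|Z(\widehat Y_i)\|$ are $O(K^2\theta)$.*

*Proof.* By the closure property, $U$ does not involve $t$ and acts trivially on the $i$-th copy of $\mathbb R^3$. The map $\mathcal T$ preserves the latter property because the weights are multiplicative over tensor factors.

**Step 1: factoring $\widehat\ell_\pm$.** Since $U^\top U$ commutes with $v_\alpha$, the series $\widehat v_\alpha$ is symmetric. The operator $v_\alpha$ is supported on blocks with $\varpi_p\ge\gamma\varpi_q$. The same is true of $\widehat v_\alpha$, because $U$ and $U^{-1}$ are lowering. By symmetry, $\widehat v_\alpha$ is therefore supported on $\gamma\le\varpi_p/\varpi_q\le1/\gamma$.

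Apply Theorem 4.3 to the $kg$ commuting series
$$Y'_\alpha=st\,(\theta/\gamma)\,x_{i\alpha}\widehat v_\alpha .$$
They have mean zero. Lemma 5.2 gives $\sum_\alpha\widetilde v_\alpha\widetilde v_\alpha^\top\preceq\gamma^2(I+2\sum_l\Pi_l)$, so $\sqrt{kg}\;\mathsf r(Y'_\iota)\lesssim K\sqrt J\,\theta$. It also gives $\|Y'_\alpha\|\le3K\theta$, so assumption 3 holds with $\pi=0$ by Lemma 4.1.

Thus, with probability at least $1-e^{-K}$,
$$\prod_\alpha(I+Y'_\alpha)=B(t)^\top B(t),\qquad B(t)=\sum_jt^jB_j,\qquad\|B(t)-I\|\le\tfrac12.$$
By the closure property, $B_0=I$, each $B_j$ acts trivially on the $i$-th copy of $\mathbb R^3$, and $B_j$ is supported on $\gamma^j\le\varpi_p/\varpi_q\le\gamma^{-j}$. Hence, for $j\ge1$,
$$\|B_j\|\le1,\qquad\|B_j\|_0\le\gamma^{-j},\qquad\|B_j^\top\|\le\gamma^{-2j}.\tag{6}$$
Since $\tau\theta/\gamma=\mu$, the series $B_\pm=B(\pm\tau)$ satisfy $\widehat\ell_\pm=B_\pm^\top B_\pm$. Also $\widehat\phi_j=\tau^j\sum_uB_u^\top B_{j-u}$. So for $j\ge1$,
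$$\|\widehat\phi_j\|_0\le(j+1)\nu^j,\qquad\|\widehat\phi_j\|\le(j+1)(\nu^2/\tau)^j.\tag{7}$$

**Step 2: factoring $\widehat M_i$.** Split $B_\pm=B_\pm^{\le}+B_\pm^{>}$ into the terms with $j\le h$ and $j>h$. Direct multiplication shows that $\widehat M_i=F^\top(I+\Omega)F$, where
$$F=\begin{pmatrix}I&0&0\\ s\beta B_+^>&B_+&0\\ s\beta B_-^>&0&B_-\end{pmatrix},$$
$$\Omega=\begin{pmatrix}\widehat\ell_0-I+s^2\beta^2\sum_\pm(B_\pm^\le)^\top B_\pm^\le&s\beta(B_+^\le)^\top&s\beta(B_-^\le)^\top\\ s\beta B_+^\le&0&0\\ s\beta B_-^\le&0&0\end{pmatrix}.$$
We have $\|sE_{\pm0}\|\le K/\omega$ and $\|sE_{0\pm}\|\le K\omega$. Combining these with (4), (6) and (7),
$$\begin{aligned}\|F-I\|&\lesssim K\tau+K\beta\tau^{h+1}/\omega\lesssim K\theta,\\ \|\Omega\|_0&\lesssim K\beta\nu^h+K^2\beta^2\nu^{2h}\lesssim K\theta,\\ \|\widehat S_i-I\|&\lesssim K^2\beta\omega(\nu^2/\tau)^h=K^2\beta^2\nu^{2h}\tau/\theta\le K^2\theta^2.\end{aligned}$$
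Finally, $I+\widehat Y_i=\widehat{S_i^\top}\,\widehat M_i\,\widehat S_i$. Since $\widehat P_\pm$ is symmetric, $\widehat{S_i^\top}=\widehat S_i^\top$. Thus $I+\widehat Y_i=(F\widehat S_i)^\top(I+\Omega)(F\widehat S_i)$, and Lemma 4.2 completes the proof. ∎

Put $M=\prod_iM_i$ and $S=\prod_iS_i$. By Lemmas 5.3 and 5.4 and Theorem 4.3, with probability at least $1-(n+1)e^{-K}$ there is a lowering series $U$ with
$$M=(US^{-1})^\top(US^{-1}),\qquad\|U-I\|\le\tfrac12.\tag{8}$$

### 5.4 The Cardinality Constraint

Multiplication by $w_i$ will be represented by $W_i=s\beta E^{(i)}_{+0}+E^{(i)}_{++}$. Let $W=\sum_iW_i$. When (8) holds, put $W^*=US^{-1}WSU^{-1}$. The matrix $M_iW_i=\ell_+(s\beta e_0+e_+)(s\beta e_0+e_+)^\top$ is symmetric. Hence $MW$ is symmetric, and by (8) so is $W^*$.

**Lemma 5.5.** *Outside a further event of probability at most $e^{-K}$, we have $\|W^*\|_0\le\epsilon n$.*

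*Proof.* The quantity $\|S_i-I\|$ does not depend on $x_i$, since sign flips of coordinates act on $L_2(V)$ as isometries preserving the grading. By Lemma 5.4 with $U=I$, it is at most $1$. Also $S_i^{-1}-I=I-S_i$.

So the independent series $W_i'=S_i^{-1}W_iS_i$ satisfy $\|W_i'\|\lesssim K\beta/\omega$. Applying Fact 2.3 in each slot gives, with probability at least $1-e^{-K}$,
$$\Big\|\sum_i(W_i'-\mathbb EW_i')\Big\|\lesssim K^3\sqrt n\,\beta/\omega.$$

Explicitly,
$$W_i'=(e_++s\beta P_+e_0)\Big(s\beta e_0+e_+-s^2\beta^2\sum_{b=\pm}P_be_b\Big)^\top .$$
The entries of $\mathbb EW'_i$ are scalar polynomials in $s$. Their absolute coefficients sum to $\beta^2$ in position $00$, to $O(\beta)$ in positions $+0$ and $0b$, and to $O(1)$ in positions $+b$.

Bounding row and column sums shows that the visible blocks of $\sum_iE^{(i)}_{+0}$ and $\sum_iE^{(i)}_{0b}$ have unweighted norm at most $\sqrt{nJ}$. Therefore
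$$\Big\|\sum_i\mathbb EW_i'\Big\|\lesssim K\big(n\beta^2+\sqrt{nJ}\,\beta/\omega+J\big).$$
By (4), $1\le\sqrt n\,\beta/\omega=n\beta\omega\le n\beta^2$. By (1), $\|W^*\|_0\le\|W^*\|\lesssim K^3n\beta^2=K^{-7}\epsilon n$. ∎

### 5.5 From Formal Series to a Pseudoexpectation: Proof of Theorem 5.1

Call the sample *good* if (8) and the bound of Lemma 5.5 hold. Let $\mathbb E_0$ be the true expectation in which $v$ is uniform on $V$ and, independently, $w$ is uniform among Boolean vectors with at most $D$ ones. We show that on a good sample, $\lambda+\mathbb E_0$ is a positive multiple of a pseudoexpectation satisfying $\mathcal A$. The equality constraints hold by construction.

**Positivity.** A polynomial of degree at most $D$ restricts on $V\times\{0,1\}^n$ to $f=\sum_Af_A(v)\prod_{i\in A}w_i$, where $f_A$ has at most $D-|A|$ excited groups. Put $\mathbf f=\sum_A(s\beta)^{|A|}f_A\otimes e_A$, where $e_A$ has $e_+$ in the positions of $A$ and $e_0$ elsewhere.

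Let $\zeta=US^{-1}\mathbf f=\sum_rs^r\zeta_r$. The definitions give
$$\lambda_s(f^2)=\mathbf f^\top M\mathbf f=\zeta^\top\zeta,\qquad\lambda_s\Big(f^2\sum_iw_i\Big)=\mathbf f^\top MW\mathbf f=\zeta^\top W^*\zeta.\tag{9}$$
The vector $\zeta_r$ is supported on $|p|\le D+r$. Since $3R+2D\le J$, all slots used below are visible.

We next bound $\Xi=\sum_{r\le R}\|\zeta_r\|_2$. The operator $S^{-1}$ fixes each $e_0$ and replaces each $e_+$ by $e_++s\beta P_+e_0$. So the coefficients of $S^{-1}\mathbf f$ have total norm at most $(3d)^{hD}\sum_A\|f_A\|_{L_2}$. Because $\omega\le\gamma^h$, they lie in spaces $H_q$ with $\varpi_q\ge\omega^D$. On these spaces, a block of $U-I$ has norm at most $\omega^{-D}$ times its weighted norm.

Inclusion–exclusion gives $\|f_A\|_{L_2}^2\le4^D(n+1)^D\,\mathbb E_0f^2$, and there are at most $(n+1)^D$ sets $A$. Altogether, for $C_0$ large,
$$\Xi^2\le e^{O(L)}\,\mathbb E_0f^2\le2^{R-2}\,\mathbb E_0f^2.$$

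Let $\bar\zeta=\sum_{r\le R}2^{-r}\zeta_r$. Let $\bar W$ be $W^*$ truncated at order $R$, evaluated at $s=\frac12$, and compressed to $|p|\le D+R$. Then $\|\bar W\|_{\rm op}\le\epsilon n$.

By (9), $\lambda(f^2)$ and $\|\bar\zeta\|_2^2$ differ only in terms of order above $R$, so they differ by at most $2^{-R}\Xi^2$. Likewise $\lambda(f^2\sum_iw_i)$ and $\bar\zeta^\top\bar W\bar\zeta$ differ by at most $2^{-R}\Xi^2\epsilon n$. Consequently,
$$\lambda(f^2)\ge-\tfrac14\,\mathbb E_0f^2,\qquad\lambda\Big(f^2\Big(\epsilon n-\sum_iw_i\Big)\Big)\ge-\tfrac{\epsilon n}2\,\mathbb E_0f^2.$$
Since $D\le\epsilon n/2$, adding $\mathbb E_0$ makes both quantities nonnegative.

**Normalization.** For $f=1$, the vector $S^{-1}\mathbf f=\mathbf f$ lies in $H_{(0,0)}$, which $U$ preserves. So $\Xi\le\frac32$, and $\lambda(1)+1\in[\frac34,4]$.

**The Objective.** Let $\psi=\frac1n\sum_iw_i\langle x_i,v\rangle$. Since $\mathbb E_0\psi=0$, on a good sample we have $\lambda(\psi)\le4\,\mathrm{Res}_D(x)$.

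For each fixed $v$, we have $\mathbb E\rho_i=0$ and $\mathbb E[\ell_{+,i}\langle x_i,v\rangle]=s\mu$. Hence $\mathbb E\lambda_s(\psi)=s^3\beta^2\mu$, and $\mathbb E\lambda(\psi)=\beta^2\mu/8$.

The coefficients of $s^j$ in $\ell_+$ and $1+\rho$ are at most $d^j$ in absolute value. So on every sample, $|\lambda(\psi)|\le(R+1)\sqrt d\,(nd)^R\le e^{J^2}$. The sample fails to be good with probability at most $(n+2)e^{-K}$, and $\beta^2\mu\ge1/n$. Thus bad samples contribute at most $\beta^2\mu/16$ to $\mathbb E\lambda(\psi)$. Since $\mathrm{Res}_D\ge0$ always, (3) follows. ∎

## 6 Proofs of Theorem 1.5 and Its Implications

*Proof of Theorem 1.5.* The expectation bound follows from Theorems 5.1 and 3.1(a), after enlarging $C$.

For the variance, let $y_i=\widetilde{\mathbb E}[w_iv]$. Cauchy–Schwarz gives
$$\|y_i\|_1=\sum_\alpha\big|\widetilde{\mathbb E}[z_\alpha\cdot w_iv_\alpha]\big|\le\big(k\,\widetilde{\mathbb E}w_i\big)^{1/2},$$
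so $\sum_i\|y_i\|_1^2\le k\epsilon n$. Take $y$ optimal for $X$. Replacing $X_i$ by an independent copy $X_i'$ lowers the value by at most $\|y_i\|_1\|X_i-X_i'\|_\infty/n$. The one-sided Efron–Stein inequality now gives
$$\mathrm{Var}\,\mathrm{Res}_D(X)\le\frac{\epsilon k}n\,\mathbb E\max_i\|X_i-X_i'\|_\infty^2\lesssim\frac{\sigma^2\epsilon k\log(2nd)}n.\qquad∎$$

*Proof of Corollary 1.6.* The condition $n\le\epsilon^{4/m}\Delta^{m/2+1}$ says exactly that the minimum in Theorem 1.5 is $\epsilon^{-1/m}$. This gives the lower bound.

The upper bound is the standard moment certificate [HL18, KSS18, DKKPP22, DHPT24a]. We include it to track the sample size. By Theorem 3.1(a), it suffices to prove the bound $O(L\epsilon^{1-1/m})$ for Rademacher samples.

Hölder's inequality gives $\mathrm{Res}_D\le\epsilon^{1-1/m}\Lambda^{1/m}$, where $\Lambda=\sup\widetilde{\mathbb E}\frac1n\sum_i\langle x_i,v\rangle^m$. So it is enough to show $\mathbb E\Lambda\lesssim Lm^{m/2}$. The population moment has pseudoexpectation at most $m^{m/2}$, because $m^{m/2}\|v\|_2^m-\mathbb E\langle x_1,v\rangle^m$ has nonnegative coefficients in the $v_\alpha^2$.

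If $\Delta=d$, whiten the vectors $x_i^{\otimes m/2}$ in the span of their support. By sign symmetry, each whitened vector has squared length equal to the dimension of that span, which is at most $d^{m/2}\le n$. By Fact 2.3, their empirical second moment matrix has expected norm $O(L)$. This gives the claim.

If $\Delta=k^2$, Hoeffding's inequality shows that the empirical $m$-th moment tensor has expected largest entrywise error $O(\sqrt{L/n})$. Cauchy–Schwarz at degree $2m$ gives
$$\sum_{\alpha_1,\dots,\alpha_m}|\widetilde{\mathbb E}\,v_{\alpha_1}\cdots v_{\alpha_m}|\le\Big(\widetilde{\mathbb E}\Big(\sum_\alpha z_\alpha\Big)^m\;\widetilde{\mathbb E}\|v\|_2^{2m}\Big)^{1/2}=k^{m/2}\le\sqrt n.$$
So the sampling error adds $O(\sqrt L)$ to $\mathbb E\Lambda$. ∎

*Proof of Corollary 1.7.* Cauchy–Schwarz gives $\mathrm{Res}_D\le\sqrt\epsilon\;\mathrm{SSV}_D$. Apply Theorem 1.5 with $m=2$ and $k=d$. ∎

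## 7 Conclusions and Open Problems

The comparison of [DHPT24a] for dense resilience is an equivalence on isotropic subgaussian distributions. On the plateaus of Corollary 1.6, the resulting certificates are nearly optimal for each such distribution, in dense and sparse directions. Two questions remain.

**Constant Contamination.** Our factorization is perturbative, which costs $L^C$ in the certified value. Can this loss be moved into the sample size? By Theorem 1.4, an answer for Gaussian data would settle the dense case for all isotropic subgaussian distributions.

**Beyond Subgaussian Data.** The transfer uses only a coupling with $\mathbb E\langle X_1,\chi_1\rangle=\Omega(d)$, which forces the distribution to have linear entropy. How little entropy must an isotropic distribution have before its samples can be easier to certify?
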